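\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathcal K}
\newcommand{\Real}{\operatorname{Re}}

\title{Minimax risk for jump and kink location\\ at the boundary of long-range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the location $\theta$ of a jump of known size in Gaussian $1/f$ noise, the endpoint of the fractional noise scale, and of a kink in the integral of that noise. The model is periodic, has resolution $1/n$, and depends on one signal-to-noise ratio $\gamma$. When the smooth part of the signal is known, the minimax mean squared error for $e^{2\pi i\theta}$ tends to $(1-\gamma^2)_+$ and is asymptotic to $(\pi\log n)^{-1/2}$ at $\gamma=1$. One formula covers the whole critical window. When the smooth part is unknown in a Fourier $\ell_1$ ball, we find the exact order of the minimax risk for every fixed $\gamma$. It changes form at $\gamma=1$, $2$ and $\sqrt6$. The same rates hold in every Gaussian shift family on an interval whose Kullback--Leibler divergence is logarithmic up to a bounded error. In particular, a level shift of known size in Gaussian FARIMA$(0,1/2,0)$ errors, away from the ends of the sample, can be located uniformly consistently if and only if it is at least $\sqrt{2\pi}$ innovation standard deviations.
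\end{abstract}

\section{Introduction}

The effect of long-range dependence on change-point estimation is commonly studied in the fractional Gaussian noise model
\[
dY(x)=\mu(x)\,dx+\varepsilon^\alpha\,dB_H(x),\qquad \alpha=2-2H\in(0,1],\quad \varepsilon\asymp n^{-1/2},
\]
whose noise has spectral density proportional to $|\omega|^{\alpha-1}$. For a kink in a function that otherwise has smoothness $s$, \citet{W09} constructed an estimator with rate $n^{-\alpha s/(2s+\alpha)}$, and \citet{W11} gave a lower bound of the same order. This extended the white noise theory of \citet{GTZ}, \citet{GJTZ} and \citet{CR}. The exponent vanishes as $\alpha\to0$, which leaves open what can be located at the endpoint $\alpha=0$.

The endpoint is $1/f$, or flicker, noise. Together with white noise it is a standard error model in the search for offsets in geodetic time series \citep{Wil}. It also separates two known regimes. With errors integrated of order $d=(1-\alpha)/2$, least squares locates a fixed jump at rate $1/n$ when $0\le d<1/2$ \citep{LM}, and is inconsistent when $1/2<d<3/2$ \citep{HK}. This paper determines the minimax risk at $d=1/2$, where the size of the change decides both consistency and the exponent of the rate.

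Let $\mu$ be a real function on $\mathbb T=\mathbb R/\mathbb Z$, and let $\widetilde\mu(k)=\int_0^1e^{-2\pi ikx}\mu(x)\,dx$. On $\mathbb T$, $|x|$ denotes the distance to the nearest integer. Put $r=0$ for a jump and $r=1$ for a kink. We observe
\begin{equation}\label{model}
y_k=\widetilde\mu(k)+\frac{\sigma}{(2\pi k)^r}\Big(\frac1k+\frac1n\Big)^{1/2}\xi_k,\qquad k=1,2,\dots,
\end{equation}
where the $\xi_k$ are independent standard complex Gaussian variables, $\E|\xi_k|^2=1$. For $r=0$ the error is flicker noise of level $\sigma$ plus white noise of level $\sigma n^{-1/2}$. For $r=1$ it is the integral of that noise.

\begin{definition}\label{class}
Let $\chi_r$ be the periodic function with mean zero and $\widetilde\chi_r(k)=(2\pi ik)^{-r-1}$ for $k\ne0$, so that $\chi_r^{(r)}$ has a unit jump at $0$. Let $a\neq0$, $s\ge r$ and $L\ge0$. We say that $\mu\in\mathscr F_s(\theta)$ if
\[
\mu=a\chi_r(\cdot-\theta)+h,\qquad \sum_{k\ge1}k^s|\widetilde h(k)|\le L .
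\]
\end{definition}

This is a periodic form of the class in \citet{W11}. The Fourier condition is placed on the remainder $h$, because imposing it on $\mu$ would make $\mu^{(r)}$ continuous. Throughout, $a$ and $\sigma$ are known, estimators may be randomised, and
\[
\gamma=\frac{|a|}{2\pi\sigma}.
\]

The Kullback--Leibler divergence between two locations in \eqref{model} grows only like $\log n$. A comparison of two hypotheses therefore misses the transition at $\gamma=1$, and all locations have to be handled together. The log-likelihood is a logarithmically correlated Gaussian field, and $\gamma=1$ is the critical point of the multiplicative chaos of \citet{Kah}.

The closest earlier work comes from that subject. \citet{CN} found the joint law of the total mass and the Fourier coefficients of the limiting chaos on the circle for $\gamma\le1$, in agreement with predictions of \citet{FB} and \citet{CL}. For fixed $\gamma<1$, the two limits in Theorem~\ref{exact} can also be extracted from their Theorem~2.1 by size-biasing. That route stops at $\gamma=1$, where the total mass has infinite mean. Our proof does not use their theorem. It rests on an identity, valid for finite $n$, which links the risk to the growth of information. \citet{GGLD} studied Bayesian tracking on a tree and derived, by methods of physics, the growth of the posterior entropy near the transition. Lemma~\ref{info} is a rigorous counterpart of their formula. The exponents $(\gamma-1)^2$ and $\gamma^2/2-1$ below are the classical error exponents for orthogonal signals \citep{Gal}. To our knowledge, the minimax risk in the critical window, the exact rates above it and their universality are new.

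\section{Minimax risk}

The exact results concern a known smooth part, $L=0$. Write $z=e^{2\pi i\theta}$ and
\[
R_n=\inf_{\widehat z}\sup_\theta\E|\widehat z-z|^2,\qquad
R_n^\circ=\inf_{\widehat\theta}\sup_\theta\E\big|e^{2\pi i\widehat\theta}-z\big|^2 .
\]
In $R_n$ the estimate may be any complex number. In $R_n^\circ$ it must be a location.

\begin{theorem}\label{exact}
Consider the model \eqref{model} with $L=0$, and let $\zeta$ be standard normal.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that, for all $n\ge3$ and all $\gamma>0$,
\[
\Big|R_n-\E\Big(1-\gamma^2+\sqrt{2/\log n}\;\zeta\Big)_+\Big|\le C(\log n)^{-3/5}.
\]
In particular $R_n\to(1-\gamma^2)_+$ for fixed $\gamma$, and $R_n\sim(\pi\log n)^{-1/2}$ for $\gamma=1$.
\item[(ii)] For fixed $\gamma<1$ and for $\gamma=1$, respectively,
\[
R_n^\circ\to2-\frac{\sqrt\pi\,\Gamma(\gamma^{-2})}{\Gamma(\gamma^{-2}+1/2)},\qquad
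R_n^\circ\sim\frac{4(1-\log2)}{\sqrt{\pi\log n}} .
\]
\end{enumerate}
\end{theorem}

The limit $(1-\gamma^2)_+$ is also reached from inside the fractional scale. If $1/k+1/n$ in \eqref{model} is replaced by $k^{\alpha-1}$, the corresponding risk tends to $(1-\gamma^2)_+$ as $\alpha\downarrow0$. This is shown at the end of Section~\ref{proof1}.

The second result allows an unknown smooth part and covers every $\gamma$.

\begin{theorem}\label{rates}
Fix $a\ne0$, $\sigma>0$, $s\ge r$ and $0\le L<\infty$. In the model \eqref{model}, as $n\to\infty$,
\[
\inf_{\widehat\theta}\sup_\theta\sup_{\mu\in\mathscr F_s(\theta)}\E|\widehat\theta-\theta|^2\asymp\rho_n^2(\gamma):=
\begin{cases}
1,&\gamma<1,\\
(\log n)^{-1/2},&\gamma=1,\\
n^{-(\gamma-1)^2}(\log n)^{-3\gamma/2},&1<\gamma<2,\\
n^{-1}(\log n)^{-3/2},&\gamma=2,\\
n^{1-\gamma^2/2}(\log n)^{-1/2},&2<\gamma<\sqrt6,\\
n^{-2}(\log n)^{1/2},&\gamma=\sqrt6,\\
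n^{-2},&\gamma>\sqrt6.
\end{cases}
\]
The rate is attained by an estimator that does not use $s$ or $L$.
\end{theorem}

These rates do not depend on periodicity or on the exact form of the spectrum. By a Gaussian shift family we mean the laws $P_\theta$ of $f_\theta+W$, where $W$ is white noise on a separable real Hilbert space and $\theta\mapsto f_\theta$ is Borel. Its Kullback--Leibler divergence is $\KL(\theta,\theta')=\frac12\|f_\theta-f_{\theta'}\|^2$.

\begin{theorem}\label{universal}
Consider Gaussian shift families indexed by $\theta\in[0,1]$, with the loss $|\widehat\theta-\theta|^2$.
\begin{enumerate}
\item[(i)] If the divergences of two families differ by at most $K$ at every pair of points, their minimax risks agree up to a factor depending only on $K$.
\item[(ii)] Fix $\gamma>0$. If a sequence of families satisfies
\begin{equation}\label{logKL}
\KL(\theta,\theta')=2\gamma^2\log(1+n|\theta-\theta'|)+O(1)
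\end{equation}
uniformly in $n,\theta,\theta'$, then its minimax risk is of exact order $\rho_n^2(\gamma)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{farima}
Let $\psi_j=4^{-j}\binom{2j}{j}$ be the coefficients of $(1-x)^{-1/2}$, and let the $\epsilon_i$ be independent standard normal variables. Fix $a\ne0$, $\sigma>0$ and $\delta\in(0,1/2)$, and observe
\[
Y_i=b+a\mathbf 1\{i>n\theta\}+\sigma\sum_{j=0}^{i-1}\psi_j\epsilon_{i-j},\qquad i=1,\dots,n,
\]
with $b\in\mathbb R$ and $\theta\in[\delta,1-\delta]$ unknown. The minimax quadratic risk for $\theta$ is of exact order $\rho_n^2(\gamma)$, now with $\gamma=|a|/(\sqrt{2\pi}\,\sigma)$. It tends to zero if and only if $|a|\ge\sqrt{2\pi}\,\sigma$.
\end{corollary}

Taking partial sums gives the same statement for the kink in the trend $bi+a(i-\lfloor n\theta\rfloor)_+$ with errors integrated of order $3/2$.

\section{Preliminaries}\label{prelim}

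Put $g=\gamma^2$ and $t=\log n$, and let $t$ vary continuously. The constants $c,C>0$ may change from line to line. When $L=0$, conjugating and rescaling the $y_k$ gives
\begin{equation}\label{seq}
u_k=\sqrt{\lambda_k}\,z^k+\xi_k,\qquad
\lambda_k=\frac{gn}{k(n+k)},\qquad
\dot\lambda_k:=\frac{d\lambda_k}{dt}=\frac{gn}{(n+k)^2},
\end{equation}
with new standard complex Gaussian variables $\xi_k$. To place all values of $t$ on one space, take independent complex Brownian motions $W_k$ with $\E|W_k(\lambda)|^2=\lambda$. Set $U_k(t)=\lambda_kz^k+W_k(\lambda_k)$ and $u_k=U_k/\sqrt{\lambda_k}$.

Let $Q$ be the law of the noise alone. The likelihood of the observations up to time $t$, relative to $Q$, is
\[
\Lambda_t(x)=\exp\sum_{k\ge1}\big\{2\Real\big(\overline{U_k(t)}e^{2\pi ikx}\big)-\lambda_k\big\}.
\]
Under $Q$, the field $\log\Lambda_t$ has independent increments in $t$ and spatial covariance
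\begin{equation}\label{cov}
C_t(x)=2\sum_{k\ge1}\lambda_k\cos2\pi kx=2g\min\{t,\log(1/|x|)\}+O(g),\qquad t\ge0.
\end{equation}
To see the estimate, split the sum at $M=\min(n,1/|x|)$. For $k\le M$ we have $\lambda_k\cos2\pi kx=g/k+O(g/n+gk|x|^2)$. The rest is $O(g)$, by $\lambda_k\le gn/k^2$ if $M=n$ and by Abel summation otherwise. Since $\KL(\theta,\theta')=C_t(0)-C_t(\theta-\theta')$, the model satisfies \eqref{logKL} on $\mathbb T$.

Give $\theta$ the uniform prior, and define
\begin{gather*}
Z_t=\int_0^1\Lambda_t(x)\,dx,\qquad D(t)=\E\log Z_t,\\
c_k=\E[z^k\mid u],\qquad v=|c_1|^2,\qquad e_k=c_{k+1}-c_1c_k .
\end{gather*}
Thus $D(t)\geq 0$ is the divergence from $Q$ of the marginal law of the data. The Bayes estimators for the two risks are $c_1$ and $c_1/|c_1|$, the latter being a uniform point if $c_1=0$. They commute with rotations, so they have constant risk and are minimax. Hence
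\begin{equation}\label{bayes}
R(t):=R_n=1-\E v,\qquad R^\circ(t):=R_n^\circ=2-2\E\sqrt v .
\end{equation}
Both are nonincreasing in $t$ and in $g$, since a smaller $\lambda_k$ can be simulated by adding noise.

Suppose for a moment that only finitely many frequencies are observed. The innovations $dN_k=dU_k-\dot\lambda_kc_k\,dt$ are independent complex Brownian motions run at speeds $\dot\lambda_k$. The filtering equations \citep{Dun,FKK} read
\begin{align*}
d\log Z_t&=\sum_k\big\{2\Real(\bar c_k\,dN_k)+\dot\lambda_k|c_k|^2\,dt\big\},\\
dc_1&=\sum_k\big\{(\bar c_{k-1}-c_1\bar c_k)\,dN_k+e_k\,d\bar N_k\big\}.
\end{align*}
Taking the mean of the first and the second moment of the second gives
\begin{equation}\label{filter}
D(t)=D(0)+\int_0^tD',\quad D':=\sum_k\dot\lambda_k\E|c_k|^2,\qquad
\int_0^\infty\sum_k\dot\lambda_k\E|e_k|^2\,dt\le1 .
\end{equation}
These relations extend to all frequencies, by martingale convergence of the $c_k$ and continuity of the divergence along increasing $\sigma$-fields. Convexity of the divergence gives $D(0)\le\sum_k\lambda_k(0)=g$.

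For $\gamma>1$ we need two tail bounds of \citet[Proposition~1.1 and Lemma~2.2 of the arXiv version]{DRZ}, restated in our normalisation. Let $N\geq2$ be a power of two and $T=\log N$. Let $X(1),\dots,X(N)$ be centred and jointly Gaussian, with
\begin{equation}\label{logcov}
\operatorname{Cov}(X(k),X(l))=2T-2\log(1+|k-l|)+O(1).
\end{equation}
Put $b_T=2T-\frac32\log T$. Then, with constants depending only on the bound in \eqref{logcov},
\begin{align}
\PP(\max X\ge b_T+y)&\le C(1+y_+)\exp(-y-cy_+^2/T),&&y\in\mathbb R,\label{up}\\
\PP(\max X>b_T+y)&\ge cye^{-y},&&2\le y\le\sqrt T.\label{low}
\end{align}

\section{Proof of Theorem 1}\label{proof1}

The first lemma shows that $R$ equals $1-g+D'$, up to an error that is small on average. The second evaluates $D$. Monotonicity of $R$ then allows us to differentiate. In both lemmas the constants are uniform over $0<g\le2$.

\begin{lemma}\label{identity}
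There is a function $\epsilon\ge0$ with $\int_0^t\epsilon\le1+2\sqrt{D(t)}$ such that, for each integer $j\ge0$ and all $t\ge0$,
\begin{equation}\label{moments}
\E v^{j+1}=g\,\E\big[v^j(j+1-jv)\big]-D'(t)+O_j(\epsilon(t)).
\end{equation}
\end{lemma}

\begin{proof}
First set $\lambda_k=0$ for $k>k_0$. Let $F=c_1v^j$. By rotation equivariance, $\E[F\mid z]$ is a constant multiple of $z$. The constant is $\E[\bar zF]=\E v^{j+1}$. Differentiate this relation in $\theta$, holding the $\xi_k$ in \eqref{seq} fixed, then multiply by $\bar z$ and average. This gives
\[
\E v^{j+1}=\sum_kk\sqrt{\lambda_k}\,\E\Big[z^{k-1}\frac{\partial F}{\partial u_k}-\bar z^{k+1}\frac{\partial F}{\partial\bar u_k}\Big].
\]
Conditioning on $u$ replaces $z^{k-1}$ by $c_{k-1}$ and $\bar z^{k+1}$ by $\bar c_{k+1}$. Also $c_{-m}=\bar c_m$, and
\[
\frac{\partial c_m}{\partial u_k}=\sqrt{\lambda_k}\,(c_{m-k}-c_m\bar c_k),\qquad
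\frac{\partial c_m}{\partial\bar u_k}=\sqrt{\lambda_k}\,(c_{m+k}-c_mc_k).
\]
These derivatives are bounded, which justifies the differentiation.

Put $w_k=k\lambda_k$ and $\omega_k=c_1c_k\bar c_{k+1}$, and apply the chain rule to $F=c_1^{j+1}\bar c_1^{\,j}$. Apart from the factor $w_k$, the contributions of $c_1$ and $\bar c_1$ to the $k$th term are
\[
(j+1)v^j\big(|c_{k-1}|^2-|c_{k+1}|^2+\omega_k-\omega_{k-1}\big)
\quad\text{and}\quad
jv^j(\omega_k-\omega_{k-1}).
\]
Their sum is $v^j(A_{k-1}-A_k)$, where
\[
A_k=(j+1)\big(|c_k|^2+|c_{k+1}|^2\big)-(2j+1)\omega_k,\qquad A_0=j+1-jv.
\]
Summation by parts yields the exact identity
\begin{equation}\label{ward}
\E v^{j+1}=w_1\E[v^jA_0]-\sum_{k\ge1}(w_k-w_{k+1})\,\E[v^jA_k].
\end{equation}
The $A_k$ are bounded, and $gn/(n+k)$ decreases to zero. Letting $k_0\to\infty$, martingale convergence gives \eqref{ward} for the full model.

Now $w_1=g+O(e^{-t})$, $\dot\lambda_{k+1}\le w_k-w_{k+1}\le\dot\lambda_k$ and $\dot\lambda_1\le ge^{-t}$. So we may replace $w_1$ by $g$, and $w_k-w_{k+1}$ by $\dot\lambda_k$, at a cost $O_j(e^{-t})$. Put $\delta_k=|c_k|^2-|c_{k+1}|^2$. The definition of $e_k$ gives
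\begin{gather*}
A_k=|c_k|^2+j\delta_k+(2j+1)\bar c_{k+1}e_k,\\
0\le(1-v^j)|c_k|^2\le j(1-v)|c_k|^2\le j\delta_k+2j|c_{k+1}e_k| .
\end{gather*}
By Abel summation, $|\sum_k\dot\lambda_k\delta_k|\le\dot\lambda_1$ for every value of the data. Thus \eqref{moments} holds with
\[
\epsilon(t)=e^{-t}+\sum_k\dot\lambda_k\E|c_{k+1}e_k| .
\]
The bound on $\int_0^t\epsilon$ follows from Cauchy--Schwarz, $\dot\lambda_k\le4\dot\lambda_{k+1}$ and \eqref{filter}.
\end{proof}

The next proof follows the likelihood at the true location, in the spirit of the spine method of \citet{LPP}.

\begin{lemma}\label{info}
Let $B$ be a standard Brownian motion. For $t\ge2$,
\[
D(t)=\E\max_{0\le\tau\le t}\big\{(g-1)\tau+B(2g\tau)\big\}+O(\log t).
\]
\end{lemma}

\begin{proof}
The law of the process $Z$ does not depend on $\theta$, so we work with the expectation $\E_0$ under $\theta=0$. Let $S_j=\log\Lambda_j(0)-j$ for $j=0,\dots,\lfloor t\rfloor$, and $S^*=\max_jS_j$. The process $\log\Lambda_\tau(0)$ has the law of $C_\tau(0)/2+B(C_\tau(0))$, and $C_\tau(0)=2g\tau+O(1)$. The largest oscillation of $B$ over $O(t)$ intervals of bounded length has mean $O(\log t)$. It therefore suffices to show $D(t)=\E_0S^*+O(\log t)$.

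For the upper bound, partition $\mathbb T$ into the sets $I_j=\{e^{-j-1}<|x|\le e^{-j}\}$, $j<\lfloor t\rfloor$, and $I_{\lfloor t\rfloor}=\{|x|\le e^{-\lfloor t\rfloor}\}$. For $x\in I_j$, \eqref{cov} gives
\[
\E_0\frac{\Lambda_t(x)}{\Lambda_j(0)}=\E_Q\frac{\Lambda_t(x)\Lambda_t(0)}{\Lambda_j(0)}=e^{C_t(x)-C_j(x)}\le C .
\]
Hence $\E_0[e^{-S_j}\int_{I_j}\Lambda_t]\le C$, and $\E_0[e^{-S^*}Z_t]\le Ct$. Jensen's inequality gives $D(t)\le\E_0S^*+\log(Ct)$.

For the lower bound, restrict the integral defining $Z_j$ to $[0,e^{-j}]$. Convexity of the reciprocal gives
\[
\E_0\frac{e^{S_j}}{Z_j}\le e^j\int_0^{e^{-j}}\E_0\frac{\Lambda_j(0)}{\Lambda_j(x)}\,dx
=e^j\int_0^{e^{-j}}e^{2C_j(0)-2C_j(x)}\,dx\le C .
\]
Also $\E_0[Z_j/Z_t]=\E[Z_j/Z_t]=\E_QZ_j=1$. By Cauchy--Schwarz, $\E_0(e^{S_j}/Z_t)^{1/2}\le C$, so $\E_0(e^{S^*}/Z_t)^{1/2}\le Ct$. Jensen's inequality gives $\E_0S^*\le D(t)+2\log(Ct)$.
\end{proof}

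\emph{Proof of part (i).} We may assume that $t$ is large. Suppose first that $g\le g_t:=1+\sqrt{(\log t)/t}$. Lemma~\ref{info} gives $D(2t)\le C\sqrt{t\log t}$. The case $j=0$ of Lemma~\ref{identity} reads
\[
R=1-g+D'+O(\epsilon).
\]
For a Brownian motion with drift $X$, the formula of \citet{Kac} gives $\E\max_{\tau\le t}X_\tau=\int_0^t\E(X_\tau)_+\,d\tau/\tau$. Put
\[
\Psi(\tau)=\E\big(1-g+\sqrt{2g/\tau}\,\zeta\big)_+=1-g+\E\big(g-1+\sqrt{2g/\tau}\,\zeta\big)_+ .
\]
The two lemmas then yield
\[
\int_0^{t'}\big(R(\tau)-\Psi(\tau)\big)\,d\tau=O\big((t\log t)^{1/4}\big),\qquad t/2\le t'\le2t .
\]
Since $R$ is nonincreasing, $R(t)$ lies between its averages over $[t,t+t^{7/8}]$ and $[t-t^{7/8},t]$. As $|\Psi'(\tau)|\le C\tau^{-3/2}$,
\[
|R(t)-\Psi(t)|\le Ct^{-5/8}(\log t)^{1/4}\le Ct^{-3/5}.
\]
The derivative of $\E(m+x\zeta)_+$ in $x>0$ is the standard normal density at $m/x$. Replacing $\sqrt{2g/t}$ by $\sqrt{2/t}$ therefore changes $\Psi(t)$ by at most $C|g-1|t^{-1/2}e^{-(g-1)^2t/8}\le C/t$. This proves (i) for $g\le g_t$.

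At $g=g_t$ we have $\E(1-g+\sqrt{2/t}\,\zeta)_+\le Ct^{-3/4}$. This quantity and $R$ are both nonnegative and nonincreasing in $g$, so (i) also holds for $g>g_t$.

\medskip
\emph{Proof of part (ii).} Fix $g\le1$, and put $M_j=\E[v^j(1-v)]$, so that $M_0=R$. Subtracting two consecutive cases of \eqref{moments} removes $D'$ and leaves
\[
M_{j+1}=g(j+1)(M_j-M_{j+1})+O_j(\epsilon).
\]
Since $D(2t)=O(\sqrt t)$, we have $\int_0^{2t}\epsilon=O(t^{1/4})$. There are therefore points $t^-\in[t-t^{7/8},t]$ and $t^+\in[t,t+t^{7/8}]$ at which $\epsilon=O(t^{-5/8})$. By (i), $\epsilon(t^\pm)=o(R(t))$ and $R(t^\pm)\sim R(t)$. Along these points,
\[
\frac{M_j}{M_0}\to\prod_{i=1}^j\frac{i}{i+1/g},
\]
which is the $j$th moment of the Beta$(1,1/g)$ law. So the law of $v$, weighted by $(1-v)/R$, converges weakly to that law. By \eqref{bayes},
\[
\frac{R^\circ(t^\pm)}{R(t^\pm)}\to\kappa:=\frac2g\int_0^1\frac{(1-x)^{1/g-1}}{1+\sqrt x}\,dx .
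\]
Monotonicity of $R^\circ$ gives $R^\circ(t)\sim\kappa R(t)$. For $g=1$ we have $\kappa=4(1-\log2)$. For $g<1$,
\[
(1-g)\kappa=2\Big(\frac1g-1\Big)\int_0^1(1-\sqrt x)(1-x)^{1/g-2}\,dx
=2-\frac{\sqrt\pi\,\Gamma(1/g)}{\Gamma(1/g+1/2)} .
\]
This proves Theorem~\ref{exact}.\hfill$\Box$

\medskip
Finally, consider the remark after the theorem. By martingale convergence, the Bayes risk is the infimum over $k_0$ of the risks based on the first $k_0$ frequencies. Each of these is continuous and nonincreasing in $\lambda_1,\dots,\lambda_{k_0}$. Exchanging two infima shows that all families with $\lambda_k\uparrow g/k$ for every $k$ have the same limiting risk. This covers both \eqref{seq} and $\lambda_k=gk^{-1-\alpha}$ with $\alpha\downarrow0$.

\section{Proofs of Theorems 2 and 3}

We write the Bayes risk as a sum of errors in tests between pairs of intervals, compare each test with a reference problem, and solve that problem.

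In a Gaussian shift family the likelihood relative to the noise law $Q$ is $\Lambda(x)=\exp\{W(f_x)-\frac12\|f_x\|^2\}$. For a prior $\nu$ and disjoint sets $I,J$, put
\[
Z_I=\int_I\Lambda\,d\nu,\qquad p_\nu(I,J)=\E_Q\min(Z_I,Z_J).
\]
Let $\mathcal B(\nu)$ be the Bayes risk for the loss $|\widehat\theta-\theta|^2$, on $[0,1]$ or on $\mathbb T$. For $j\ge2$, let $\mathcal W_j$ be the set of ordered pairs of dyadic intervals of length $2^{-j}$ separated by one or two such intervals. The lower bound in the next lemma is of the type introduced by \citet{ZZ}.

\begin{lemma}\label{pairs}
For every prior, with absolute constants,
\[
\mathcal B(\nu)\asymp\sum_{j\ge2}4^{-j}\sum_{(I,J)\in\mathcal W_j}p_\nu(I,J).
\]
\end{lemma}

\begin{proof}
Given $x\ne y$, take the first level $j$ at which their dyadic intervals are neither equal nor adjacent. These intervals form a pair in $\mathcal W_j$, and $|x-y|\le4\cdot2^{-j}$. With $Z=\int\Lambda\,d\nu$, a draw from the posterior therefore has risk
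\[
\E_Q\frac1Z\iint|x-y|^2\Lambda(x)\Lambda(y)\,\nu(dx)\nu(dy)\le16\sum_j4^{-j}\sum_{\mathcal W_j}\E_Q\frac{Z_IZ_J}{Z}.
\]
Since $Z_IZ_J/Z\le\min(Z_I,Z_J)$, the upper bound follows.

Conversely, any estimate $\widehat\theta$ is at distance at least $2^{-j-1}$ from one member of each pair in $\mathcal W_j$. Hence
\[
\min(Z_I,Z_J)\le\int_{I\cup J}\mathbf 1\{|\widehat\theta-x|\ge2^{-j-1}\}\,\Lambda(x)\,\nu(dx).
\]
Each $x$ belongs to at most eight pairs at each level, and $\sum_j4^{-j}\mathbf 1\{d\ge2^{-j-1}\}\le Cd^2$ for $d\geq 0$. Summing and taking expectations gives the lower bound.
\end{proof}

The next lemma uses the interpolation of \citet{Kah}.

\begin{lemma}\label{compare}
If two Gaussian shift families on $I\cup J$ satisfy $|\KL-\KL'|\le K$, then $p_\nu'(I,J)\asymp p_\nu(I,J)$, with constants depending only on $K$.
\end{lemma}

\begin{proof}
We may assume that $\nu$ has finite support. Indeed, by separability, $x\mapsto(f_x,f'_x)$ can be approximated pointwise on each of $I$ and $J$ using finitely many of its values there. The integrals $Z_I,Z_J$ of both families then converge in $L^1$.

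Let $\Phi(x,y)=xy/(x+y)$, so that $\frac12\min\le\Phi\le\min$. With $\beta=2\sqrt K$, consider the families
\[
f_x^\tau=\sqrt{1-\tau}\,\big(f_x\oplus\beta\mathbf 1_J(x)\big)\oplus\sqrt\tau\,f'_x,\qquad0\le\tau\le1 .
\]
Let $i(x)=1$ on $I$ and $i(x)=2$ on $J$. In the family $f^\tau$, put
\[
H(x,y)=\nu(x)\nu(y)\,\E_Q\big[\Lambda(x)\Lambda(y)\,\partial_{i(x)}\partial_{i(y)}\Phi(Z_I,Z_J)\big].
\]
The symmetric matrix $H$ has zero row sums, because $\nabla\Phi$ is homogeneous of degree zero. Gaussian integration by parts therefore gives
\[
\frac d{d\tau}\E_Q\Phi(Z_I,Z_J)=\frac12\sum_{x,y}H(x,y)\frac d{d\tau}\langle f_x^\tau,f_y^\tau\rangle
=-\frac12\sum_{x,y}H(x,y)\Big(\frac{d\KL^\tau}{d\tau}(x,y)+K\Big).
\]
If $i(x)=i(y)$, then $H\le0$ and the last bracket equals $\KL'-\KL+K\ge0$. Otherwise $H\ge0$ and it equals $\KL'-\KL-K\le0$. So the derivative is nonnegative.

At $\tau=0$, the extra coordinate multiplies $Z_J$ by an independent factor $e^{\beta\zeta-\beta^2/2}$. Consequently
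\[
p'_\nu(I,J)\ge\tfrac12\,\E\min\big(1,e^{\beta\zeta-\beta^2/2}\big)\,p_\nu(I,J).
\]
The reverse bound follows by symmetry.
\end{proof}

For the reference problem, let $\Delta_0,\Delta_1,\dots$ be independent centred Gaussian sequences on $\mathbb Z$ with
\[
\operatorname{Cov}(\Delta_j(k),\Delta_j(l))=2\log2\,\big(1-2^{-j}|k-l|\big)_+ .
\]
Put $X_m=\sum_{j<m}\Delta_j$, $N=2^m$ and $T=\log N$. This is a version of the modified branching random walk used in \citet{DRZ}. It has variance $2T$ and satisfies \eqref{logcov} on $\{1,\dots,N\}$. With $V'_m$ an independent copy of $V_m$, define
\[
V_m=N^{-1-g}\sum_{k=1}^Ne^{\gamma X_m(k)},\qquad p_m=\E\min(V_m,V'_m).
\]

\begin{lemma}\label{reference}
For fixed $\gamma>1$, as $m\to\infty$,
\[
p_m\asymp\begin{cases}
N^{-(\gamma-1)^2}T^{-3\gamma/2},&1<\gamma<2,\\
N^{-1}T^{-3/2},&\gamma=2,\\
N^{1-g/2}T^{-1/2},&\gamma>2.
\end{cases}
\]
\end{lemma}

\begin{proof}
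Write $X$ for $X_m$ on $\{1,\dots,N\}$, and let $Y=\gamma^{-1}\log\sum_ke^{\gamma X(k)}\ge\max X$. Then
\begin{equation}\label{tailint}
p_m=\gamma N^{-1-g}\int_{\mathbb R}e^{\gamma\ell}\,\PP(Y>\ell)^2\,d\ell .
\end{equation}

\emph{The case $1<\gamma\le2$.} We first show that
\begin{equation}\label{Ytail}
\PP(Y>b_T+y)\le\frac{C(1+y)e^{-y}}{1+y^2/T},\qquad y\ge0 .
\end{equation}
We use the standard device of adding finer scales, which turns many moderately high points into one very high point.

Let $G(\ell)=\#\{k:X(k)\ge\ell\}$. For $x\ge2$, put $m'=\lceil x^2/\log2\rceil$ and $T'=m'\log2\in[x^2,x^2+1]$. Let $\widetilde X$ be an independent copy of $X_{m'}$ on $\mathbb Z$, and define
\[
X^+(l)=X\big(\lceil l2^{-m'}\rceil\big)+\widetilde X(l),\qquad1\le l\le2^{m+m'} .
\]
This field satisfies \eqref{logcov} with $T+T'$ in place of $T$ and with an absolute error bound. This is seen by treating distances below and above $2^{m'}$ separately.

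Each $k$ corresponds to a block of $2^{m'}$ values of $l$. By \eqref{low}, the maximum of $\widetilde X$ on a block exceeds $b_{T'}+x$ with probability at least $ce^{-x}$. Blocks whose indices have the same parity are independent. If $G(\ell)\ge e^x$, then at least $e^x/2$ of the indices counted have the same parity. Therefore
\[
\PP\big(G(\ell)\ge e^x\big)\le C\,\PP\big(\max X^+\ge\ell+b_{T'}+x\big).
\]
Fix $\beta\in(1,\gamma)$ and $\eta=(\beta-1)/2$. For an integer $j\ge2$, take $x=\beta j$ and $\ell=b_T+y-j$. Since $b_T+b_{T'}\ge b_{T+T'}-\frac32\log T'$, the level on the right is at least $b_{T+T'}+y+\eta j-C$. By \eqref{up} and $T+T'\le Cj^2T$,
\[
\PP\big(G(b_T+y-j)\ge e^{\beta j}\big)\le\frac{C(1+y+j)e^{-y-\eta j}}{1+y^2/(T+T')}
\le Cj^3e^{-\eta j}\,\frac{(1+y)e^{-y}}{1+y^2/T}.
\]
If none of these events occurs and $\max X<b_T+y$, then
\[
\sum_ke^{\gamma(X(k)-b_T-y)}\le\sum_{j\ge2}e^{\beta j-\gamma(j-2)}\le C,
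\]
so that $Y\le b_T+y+C$. Summing over $j$, applying \eqref{up} to $X$ and shifting $y$ by a constant proves \eqref{Ytail}.

Now put $\ell=b_T+y$ in \eqref{tailint}, and note that $N^{-1-g}e^{\gamma b_T}=N^{-(\gamma-1)^2}T^{-3\gamma/2}$. By \eqref{Ytail} and \eqref{low}, the integral $\int e^{\gamma y}\PP(Y>b_T+y)^2\,dy$ is of order $1$ for $\gamma<2$ and of order $T^{3/2}$ for $\gamma=2$. This gives the first two cases.

\emph{The case $\gamma>2$.} For nonnegative numbers, $\min(\sum_k a_k,\sum_l a'_l)\le\sum_{k,l}\min(a_k,a'_l)$. Hence
\[
p_m\le2N\,\PP\big(\zeta>\gamma\sqrt T\big)\le CN^{1-g/2}T^{-1/2}.
\]
For the lower bound, fix $\beta\in(2,\gamma)$ and let $\gamma T\le\ell\le\gamma T+\sqrt T$. Put
\begin{gather*}
q=\PP(X(1)>\ell)\asymp T^{-1/2}e^{-\ell^2/(4T)},\\
E_k=\big\{X(k)>\ell,\ \ X_j(k)\ge\beta j\log2-A\text{ for }1\le j\le m\big\}.
\end{gather*}
Given a value of $X(k)$ above $\ell$, the variable $X_j(k)$ is normal, with mean at least $\gamma j\log2$ and variance at most $2j\log2$. For a large constant $A$, a union bound gives $\PP(E_k)\ge q/2$.

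If $2^{j-1}\le|k-l|<2^j$, then $X_j(l)$ is independent of $X(k)$. Thus
\[
\PP(E_k\cap E_l)\le q\,\PP\big(X_j(l)\ge\beta j\log2-A\big)\le Cq\,2^{-\beta^2j/4}.
\]
As $\beta>2$, the second moment of $\sum_k\mathbf 1_{E_k}$ is at most $CNq$. Cauchy--Schwarz now gives $\PP(Y>\ell)\ge cNq$. By \eqref{tailint},
\[
p_m\ge\frac{cN^{1-g}}{T}\int_{\gamma T}^{\gamma T+\sqrt T}e^{\gamma\ell-\ell^2/(2T)}\,d\ell\ge cN^{1-g/2}T^{-1/2}.\qedhere
\]
\end{proof}

\emph{The uniform prior.} Consider any family satisfying \eqref{logKL}, on $[0,1]$ or on $\mathbb T$, and let $\nu_0$ be uniform. Put $M=\lfloor\log_2n\rfloor$. Take $(I,J)\in\mathcal W_j$ with $j\le M$, and divide each interval into $N=2^{M-j}$ equal cells.

For points in cells $k,l$ of the same interval, $\KL=2g\log(1+|k-l|)+O(1)$. For points in different intervals, $\KL=2g\log N+O(1)$. Up to $O(1)$, these are the divergences of the family in which $W(f_x)$ is given on the cells of $I$ and $J$ by two independent copies of $\gamma X_{M-j}$. Lemma~\ref{compare} gives $p_{\nu_0}(I,J)\asymp2^{-j}p_{M-j}$.

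For $j>M$ we use $p_{\nu_0}(I,J)\le2^{-j}$. Since $\#\mathcal W_j\asymp2^j$ and $p_0=1$, Lemma~\ref{pairs} gives
\begin{equation}\label{sum}
\mathcal B(\nu_0)\asymp n^{-2}\sum_{m=0}^{M-2}4^mp_m .
\end{equation}
The right side does not depend on the family. In the model \eqref{seq} the left side is of order $R_n$, because $4|x|\le|e^{2\pi ix}-1|\le2\pi|x|$ on $\mathbb T$ and $R_n\le R_n^\circ\le2R_n$.

For $\gamma\le1$, Theorem~\ref{exact} therefore evaluates \eqref{sum}. For $\gamma>1$ we use Lemma~\ref{reference}. The sum has the order of its last term if $g<6$, is of order $\sqrt M$ if $g=6$, and is bounded if $g>6$. In all cases,
\begin{equation}\label{order}
\mathcal B(\nu_0)\asymp R_n\asymp\rho_n^2(\gamma).
\end{equation}

\emph{Proof of Theorem~\ref{rates}.} The class allows $h=0$, so \eqref{order} gives the lower bound. For the upper bound, compute the posterior $\Pi$ of $z$ as though $h$ were zero, and let $\widehat z=e^{2\pi i\widehat\theta}$ be the direction of its mean. This point minimises $\int|w-\widehat z|^2\,\Pi(dw)$ over the unit circle, so
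\[
|\widehat z-z|^2\le4\int|w-z|^2\,\Pi(dw).
\]
For a fixed realisation of the noise, the presence of $h$ changes $\log\Lambda_t(x)$ by at most
\[
\frac2{|a|}\sum_{k\ge1}\lambda_k(2\pi k)^{r+1}|\widetilde h(k)|\le\frac{2\gamma(2\pi)^rL}{\sigma}=:\eta ,
\]
uniformly in $x$ and $n$. Hence $\Pi\le e^{2\eta}\Pi_0$, where $\Pi_0$ is computed from the same noise with $h=0$. For every $\theta$ we have $\E\int|w-z|^2\,\Pi_0(dw)=2R_n$. Thus $\E|\widehat z-z|^2\le8e^{2\eta}R_n$, and \eqref{order} completes the proof.\hfill$\Box$

\medskip
\emph{Proof of Theorem~\ref{universal}.} The families are dominated, the decision space is compact and the loss is continuous. The minimax risk is therefore the supremum of $\mathcal B(\nu)$ over finitely supported priors \citep[Chapter~2]{LC}. Part (i) now follows from Lemmas~\ref{pairs} and~\ref{compare}.

The lower bound in (ii) is \eqref{order}. For the upper bound, consider the model \eqref{seq} with its change point at $\theta/2$, where $\theta\in[0,1]$. It satisfies \eqref{logKL}. Projecting $c_1$ onto the half circle at most doubles its distance from $z$, so this model has minimax risk $O(R_n)$. Part (i) transfers the bound to every family satisfying \eqref{logKL}.\hfill$\Box$

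\medskip
\emph{Proof of Corollary~\ref{farima}.} Put $\psi_j=0$ for $j<0$ and $\phi_\tau=(\psi_{i-1-\tau})_{i\le n}$. Apply the invertible triangular filter with generating function $(1-x)^{1/2}$. It turns the data into
\[
b\phi_0+a\phi_{\lfloor n\theta\rfloor}+\sigma(\epsilon_1,\dots,\epsilon_n).
\]
Stirling's formula gives $\psi_j=\{\pi(j+1)\}^{-1/2}+O((j+1)^{-3/2})$. Hence, for integers $0\le\tau\le\tau'\le(1-\delta)n$,
\[
\langle\phi_\tau,\phi_{\tau'}\rangle=\sum_{j=0}^{n-1-\tau'}\psi_j\psi_{j+\tau'-\tau}=\frac1\pi\log\frac n{1+\tau'-\tau}+O(1).
\]
When $b$ is known, \eqref{logKL} follows with $2\gamma^2=a^2/(\pi\sigma^2)$. An affine change from $[\delta,1-\delta]$ to $[0,1]$ preserves \eqref{logKL}, so Theorem~\ref{universal} gives the lower bound.

When $b$ is unknown, project the data orthogonally to $\phi_0$. We have $\|\phi_0\|\ge1$, and $\langle\phi_0,\phi_{\lfloor n\theta\rfloor}\rangle=O(1)$ for $\theta\in[\delta,1-\delta]$. The projection therefore changes the divergences by $O(1)$, and Theorem~\ref{universal} gives the upper bound.\hfill$\Box$

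\begin{thebibliography}{99}

\bibitem[Cao and Le~Doussal(2016)]{CL}
Cao, X., Le Doussal, P., 2016. Joint min-max distribution and Edwards--Anderson's order parameter of the circular $1/f$-noise model. Europhys. Lett. 114, 40003.

\bibitem[Cheng and Raimondo(2008)]{CR}
Cheng, M.-Y., Raimondo, M., 2008. Kernel methods for optimal change-points estimation in derivatives. J. Comput. Graph. Statist. 17, 56--75.

\bibitem[Chhaibi and Najnudel(2019)]{CN}
Chhaibi, R., Najnudel, J., 2019. On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$ ($\gamma\le1$). arXiv:1904.00578.

\bibitem[Ding et~al.(2017)]{DRZ}
Ding, J., Roy, R., Zeitouni, O., 2017. Convergence of the centered maximum of log-correlated Gaussian fields. Ann. Probab. 45, 3886--3928. arXiv:1503.04588.

\bibitem[Duncan(1970)]{Dun}
Duncan, T.E., 1970. On the calculation of mutual information. SIAM J. Appl. Math. 19, 215--220.

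\bibitem[Fujisaki et~al.(1972)]{FKK}
Fujisaki, M., Kallianpur, G., Kunita, H., 1972. Stochastic differential equations for the non linear filtering problem. Osaka J. Math. 9, 19--40.

\bibitem[Fyodorov and Bouchaud(2008)]{FB}
Fyodorov, Y.V., Bouchaud, J.-P., 2008. Freezing and extreme-value statistics in a random energy model with logarithmically correlated potential. J. Phys. A 41, 372001.

\bibitem[Gallager(1968)]{Gal}
Gallager, R.G., 1968. Information Theory and Reliable Communication. Wiley, New York.

\bibitem[Gerbino et~al.(2025)]{GGLD}
Gerbino, F., Giachetti, G., Le Doussal, P., De Luca, A., 2025. Measurement-induced phase transition in state estimation of chaotic systems and the directed polymer. arXiv:2501.00547.

\bibitem[Goldenshluger et~al.(2008)]{GJTZ}
Goldenshluger, A., Juditsky, A., Tsybakov, A., Zeevi, A., 2008. Change-point estimation from indirect observations. 1. Minimax complexity. Ann. Inst. H. Poincar\'e Probab. Statist. 44, 787--818.

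\bibitem[Goldenshluger et~al.(2006)]{GTZ}
Goldenshluger, A., Tsybakov, A., Zeevi, A., 2006. Optimal change-point estimation from indirect observations. Ann. Statist. 34, 350--372.

\bibitem[Hsu and Kuan(2008)]{HK}
Hsu, Y.-C., Kuan, C.-M., 2008. Change-point estimation of nonstationary $I(d)$ processes. Econom. Lett. 98, 115--121.

\bibitem[Kac(1954)]{Kac}
Kac, M., 1954. Toeplitz matrices, translation kernels and a related problem in probability theory. Duke Math. J. 21, 501--509.

\bibitem[Kahane(1985)]{Kah}
Kahane, J.-P., 1985. Sur le chaos multiplicatif. Ann. Sci. Math. Qu\'ebec 9, 105--150.

\bibitem[Lavielle and Moulines(2000)]{LM}
Lavielle, M., Moulines, E., 2000. Least-squares estimation of an unknown number of shifts in a time series. J. Time Ser. Anal. 21, 33--59.

\bibitem[Le~Cam(1986)]{LC}
Le Cam, L., 1986. Asymptotic Methods in Statistical Decision Theory. Springer, New York.

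\bibitem[Lyons et~al.(1995)]{LPP}
Lyons, R., Pemantle, R., Peres, Y., 1995. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. Ann. Probab. 23, 1125--1138.

\bibitem[Williams(2003)]{Wil}
Williams, S.D.P., 2003. Offsets in Global Positioning System time series. J. Geophys. Res. 108 (B6), 2310.

\bibitem[Wishart(2009)]{W09}
Wishart, J., 2009. Kink estimation with correlated noise. J. Korean Statist. Soc. 38, 131--143.

\bibitem[Wishart(2011)]{W11}
Wishart, J.R., 2011. Minimax lower bound for kink location estimators in a nonparametric regression model with long-range dependence. Statist. Probab. Lett. 81, 1871--1875. arXiv:1107.5859.

\bibitem[Ziv and Zakai(1969)]{ZZ}
Ziv, J., Zakai, M., 1969. Some lower bounds on signal parameter estimation. IEEE Trans. Inform. Theory 15, 386--391.

\end{thebibliography}

\end{document}
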